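\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newcommand{\Ksf}{\mathsf K}
\newcommand{\Nsf}{\mathsf N}
\newcommand{\Msf}{\mathsf M}
\newcommand{\Bsf}{\mathsf B}
\newcommand{\Rsf}{\mathsf R}
\newcommand{\qsf}{\mathsf q}
\newcommand{\Fq}{\mathbb F_{\qsf}}
\newcommand{\Db}{\mathbb D}
\newcommand{\Yb}{\mathbb Y}
\newcommand{\Ex}{\mathbb E}
\newcommand{\yv}{\mathbf y}
\newcommand{\Ic}{\mathcal I}
\newcommand{\Jc}{\mathcal J}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Wc}{\mathcal W}
\newcommand{\Rman}{\Rsf_{\mathrm{MAN}}}
\newcommand{\Rav}{\overline{\Rsf}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{Uncoded Placement Is Asymptotically Optimal for Cache-Aided Scalar Linear Function Retrieval with Many Files and Short Delivery Blocks}
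\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In cache-aided scalar linear function retrieval, each of $\Ksf$ users asks a server for a linear combination of $\Nsf$ files over a finite field. The scheme of Wan, Sun, Ji, Tuninetti and Caire is optimal when the caches hold uncoded symbols, and is within a factor of about $2$ of optimal for general caches. This paper removes that factor for large libraries, provided that the server encodes short blocks. Fix the number of users and the field, and let $\Nsf\to\infty$. Suppose that the broadcast is computed separately on blocks of $o(\sqrt{\Nsf})$ symbol positions, with at most $\Ksf$ transmitted symbols per position in each block. We prove that the load is then at least the Maddah-Ali--Niesen load minus $o(1)$, at every memory size. The cache placement is arbitrary, the block encoders may be nonlinear, and the bound holds even for the average load over uniform demands. In particular, if the file length grows but is $o(\sqrt{\Nsf})$, this determines the limiting optimal tradeoff over all schemes, for every number of users. Deliveries that code over longer blocks are not covered.
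\end{abstract}

\begin{IEEEkeywords}
Coded caching; coded cache placement; scalar linear function retrieval; converse bound.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

Maddah-Ali and Niesen (MAN)~\cite{MAN} studied a server that holds $\Nsf$ files and broadcasts to $\Ksf$ users, each of which has stored $\Msf$ files' worth of data before the demands are known. If $t=\Ksf\Msf/\Nsf$ is an integer, their scheme delivers one file to each user with load $(\Ksf-t)/(t+1)$. This is optimal under uncoded cache placement when $\Nsf\ge\Ksf$~\cite{WTP}. Yu, Maddah-Ali and Avestimehr (YMA)~\cite{YMA} found the optimal load under uncoded placement for all parameters.

Wan, Sun, Ji, Tuninetti and Caire~\cite{WSJTC} allowed each user to request any scalar linear combination of the files. They showed that the YMA load is still achievable, over every finite field. Ma and Tuninetti~\cite{MT} later described a more general family of schemes with the same load. The optimality statement of~\cite{WSJTC} is inherited from single file retrieval. It is exact under uncoded placement, and otherwise holds up to the factor of about $2$ proved in~\cite{YMA2}.

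Exact results for coded placement are scarce, even for single files. Coded placement does lower the load for small caches when $\Nsf\le\Ksf$~\cite{CFL,TC,GV}. Matching converses are known for some restricted classes, such as linear schemes with three files and three users~\cite{CX}, and row-wise placements in certain ranges~\cite{Tun}. For unrestricted schemes and $\Nsf\to\infty$, the MAN load is known to be optimal when $t\le1$ or $t\ge\lceil(\Ksf-3)/2\rceil$~\cite{YMA2}. This covers all memory sizes only for $\Ksf\le5$.

We ask whether linear function demands, which are far more numerous than single file demands, allow a tight converse for arbitrary caches. They do when the library is large and the server encodes short blocks. Our results are the following.
\begin{itemize}
\item {\it Converse for arbitrary placement.} If the broadcast is computed on blocks of at most $\ell$ symbol positions (Definition~\ref{def:block}), then the average load is at least the MAN load minus $C_{\Ksf}(\ell^2\log_2\qsf/\Nsf)^{1/(\Ksf+2)}$. Here $\qsf$ is the field size and $C_{\Ksf}$ depends only on $\Ksf$. No linearity is assumed, and the caches may be coded over the entire library.
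\item {\it Optimality.} For fixed $\Ksf$ and $\qsf$ and $\Nsf\to\infty$, the scheme of~\cite{WSJTC} is asymptotically optimal among all schemes with $\ell=o(\sqrt{\Nsf})$, in both worst-case and average load. If the files have $o(\sqrt{\Nsf})$ symbols, and are long enough to run that scheme, it is asymptotically optimal among all schemes.
\end{itemize}

\subsection{Paper Organization}
Section~\ref{sec:model} gives the model and the known bounds. Section~\ref{sec:main} states and discusses our results. Section~\ref{sec:converse} derives the converse from two lemmas, which are proved in the Appendices. Section~\ref{sec:conclusion} lists what remains open.

\subsection{Notation Convention}
System parameters are in sans-serif type. We write $[n]=\{1,\dots,n\}$ and $[a:b]=\{a,\dots,b\}$. For a sequence $Q_1,Q_2,\dots$ we write $Q_{[n]}=(Q_1,\dots,Q_n)$. Logarithms and information measures are to base $\qsf$ unless a base is shown.

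\section{System Model and Related Results}
\label{sec:model}

\subsection{System Model}
We use the $(\Ksf,\Nsf,\Msf,\qsf)$ model of~\cite{WSJTC}. The library is a uniformly random matrix $F\in\Fq^{\Nsf\times\Bsf}$ whose rows are the files. Its columns are indexed by the symbol positions $[\Bsf]$, and $F(\Jc)$ consists of the columns in $\Jc\subseteq[\Bsf]$. Put $\mu=\Msf/\Nsf$.

{\it Cache Placement Phase.} User $k$ stores $Z_k$, an arbitrary function of $F$ consisting of at most $\Msf\Bsf$ symbols.

{\it Delivery Phase.} User $k$ requests $\yv_kF$ for a row vector $\yv_k\in\Fq^{\Nsf}$. These vectors are the rows of the demand matrix $\Db\in\Fq^{\Ksf\times\Nsf}$. The server broadcasts $X_{\Db}$, a function of $F$ consisting of $\Rsf(\Db)\Bsf$ symbols.

{\it Decoding.} For all $\Db$ and $k$, the vector $\yv_kF$ must be a function of $(\Db,Z_k,X_{\Db})$.

{\it Objective.} The worst-case load is $\max_{\Db}\Rsf(\Db)$. The average load is $\Rav=\Ex[\Rsf(\Db)]$ for uniform $\Db$.

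\begin{defn}
\label{def:block}
A scheme has {\it delivery block length $\ell$} if $[\Bsf]$ can be partitioned, independently of $\Db$, into blocks of at most $\ell$ positions such that $X_{\Db}$ consists of one sub-message per block. The sub-message of block $\Jc$ is an arbitrary function of $\Db$ and $F(\Jc)$. Its length depends only on $\Db$ and $\Jc$, and is at most $\Ksf|\Jc|$ symbols.
\end{defn}

The cap $\Ksf|\Jc|$ is the cost of sending the requested symbols of the block directly. The definition restricts neither the placement nor the decoders. It is no restriction at all when $\ell\ge\Bsf$: take one block, and replace any message longer than $\Ksf\Bsf$ by the $\Ksf$ requested functions.

\subsection{Review of the Known Scheme and Converse Bounds}
\label{sub:review}
Define
\begin{align}
\Rman(\mu)=\max_{s\in[\Ksf]}\left\{\frac{2\Ksf-s+1}{s+1}-\frac{\Ksf(\Ksf+1)}{s(s+1)}\,\mu\right\}.
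\label{eq:man}
\end{align}
The $s$-th line passes through the points $\big(\frac t{\Ksf},\frac{\Ksf-t}{t+1}\big)$ with $t=s-1$ and $t=s$. Hence $\Rman$ is the lower convex envelope of these points over $t\in[0:\Ksf]$.

\paragraph*{Scheme}
Let $\mu=t/\Ksf$ and let $\binom{\Ksf}{t}$ divide $\Bsf$. The scheme of~\cite{WSJTC} splits $[\Bsf]$ into equal parts $\Ic_{\Wc}$, one for each $t$-subset $\Wc\subseteq[\Ksf]$. User $k$ stores $F(\Ic_{\Wc})$ whenever $k\in\Wc$. For each $(t+1)$-subset $\mathcal A$, the server forms
\begin{align}
\sum_{k\in\mathcal A}\pm\,\yv_kF(\Ic_{\mathcal A\setminus\{k\}}),
\label{eq:multicast}
\end{align}
from which each user in $\mathcal A$ can remove all terms but its own. Sending all these sums costs $(\Ksf-t)/(t+1)$. With the signs chosen in~\cite{WSJTC}, some sums can be omitted when $\Db$ has small rank. The sums in~\eqref{eq:multicast} are taken symbol by symbol, so the delivery block length is $\binom{\Ksf}{t}$, whatever $\Nsf$ and $\Bsf$ are.

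\paragraph*{Converse}
By~\cite[Theorem~1]{YMA2}, this scheme is optimal within a factor of $2.00884$, and within a factor of $2$ if $\Nsf\ge\Ksf(\Ksf+1)/2$. By~\cite[Lemma~4]{YMA2}, the optimal worst-case load tends to $\Rman(\mu)$ as $\Nsf\to\infty$ if $\Ksf\mu\le1$ or $\Ksf\mu\ge\lceil(\Ksf-3)/2\rceil$. These bounds need no assumption on the block length. They are not used in our proofs.

\section{Main Results and Discussion}
\label{sec:main}

\begin{thm}[Converse]
\label{thm:converse}
For every $\Ksf$ there is a constant $C_{\Ksf}$ such that the following holds for all $\Nsf,\Msf,\qsf,\Bsf$ and $\ell$. Every scheme with delivery block length $\ell$, with any cache placement, satisfies
\begin{align}
\max_{\Db}\Rsf(\Db)\ \ge\ \Rav\ \ge\ \Rman(\Msf/\Nsf)-C_{\Ksf}\left(\frac{\ell^2\log_2\qsf}{\Nsf}\right)^{1/(\Ksf+2)}.
\label{eq:main}
\end{align}
In particular, every scheme satisfies~\eqref{eq:main} with $\ell=\Bsf$.
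\end{thm}

Theorem~\ref{thm:converse} is proved in Section~\ref{sec:converse}. Together with the scheme in Section~\ref{sub:review}, it gives the following.

\begin{thm}[Optimality]
\label{thm:optimal}
Fix $\Ksf$, $\qsf$ and $\mu\in[0,1]$. Let $\Msf=\mu\Nsf$ and $\Nsf\to\infty$. The minimum worst-case load and the minimum average load both tend to $\Rman(\mu)$ in each of the following cases.
\begin{enumerate}
\item The minimum is over all schemes, $\Bsf\to\infty$, and $\Bsf=o(\sqrt{\Nsf})$.
\item The minimum is over all schemes, $\mu=t/\Ksf$ with $t\in[0:\Ksf]$, and $\Bsf$ is any fixed multiple of $\binom{\Ksf}{t}$.
\item The minimum is over all schemes with delivery block length $\ell$, where $\binom{\Ksf}{\lfloor\Ksf/2\rfloor}\le\ell=o(\sqrt{\Nsf})$, and $\Bsf\to\infty$ at any rate.
\end{enumerate}
\end{thm}

\begin{proof}
The lower bounds follow from Theorem~\ref{thm:converse}. In case 2, the upper bound is the scheme in Section~\ref{sub:review}. In cases 1 and 3, write $\Ksf\mu=t+\theta$ with $t\in[0:\Ksf-1]$ and $\theta\in[0,1]$. Run that scheme with parameter $t$ on as many whole blocks as fit in $(1-\theta)\Bsf$ positions, and with parameter $t+1$ on as many as fit in $\theta\Bsf$ other positions. At most $2^{\Ksf}$ positions remain, and on these the requested symbols are sent directly. The memory constraint holds, and the load is at most $\Rman(\mu)+\Ksf2^{\Ksf}/\Bsf$.
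\end{proof}

\begin{rem}[Comparison with earlier results]
In the regimes of Theorem~\ref{thm:optimal}, the factor $2$ in~\cite[Theorem~2]{WSJTC} becomes $1+o(1)$ for every $\Ksf$ and every fixed $\mu<1$. The memory sizes not reached by~\cite[Lemma~4]{YMA2} are $1<\Ksf\mu<\lceil(\Ksf-3)/2\rceil$, which is about half of the range for large $\Ksf$. For the average load, \cite[Corollary~1]{WSJTC} assumes an uncoded placement that is the same for all files, and even general uncoded placement is left open there. In our regimes, all placements are covered.
\end{rem}

\begin{rem}[High-level ideas and their sources]
We track the entropy left in the library after many random deliveries and many random linear combinations of the files are revealed. The users are removed one at a time, in three steps.
\begin{enumerate}
\item Everything a user decodes over a long sequence of deliveries is charged to its cache only once. Chains of this kind appear in~\cite{GR,YMA2}, and~\cite[Theorem~4]{YMA2} obtains about half of the lines in~\eqref{eq:man} with them.
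\item The combinations decoded by this user are replaced by independent ones, and the system is rescaled. The replacement (Lemma~\ref{lem:replace}) is a Lindeberg-type exchange, with the error controlled by extra random observations as in~\cite{Mon}. The rescaling (Lemma~\ref{lem:scale}) is the main new ingredient. Its proof classifies differences of libraries by their row space, as in the analysis of random linear codes~\cite{MRRSW}. It also uses the fact that a choice of small entropy cannot depend much on most samples~\cite{RZ,XR}.
\item The user is made to repeat each of its demands many times. It then costs almost nothing to reveal what this user decodes, and the argument passes to the next user.
\end{enumerate}
\end{rem}

\begin{rem}[Limits of the method]
The block structure is needed only for Lemma~\ref{lem:scale}, and some bound on the block length is needed for an inequality of that type. For example, let $\Bsf=\Nsf$ and suppose each message reveals one random column of $F$. After $b$ messages and $p$ random combinations, about $(\Nsf-p)(1-1/\Nsf)^b$ files' worth of entropy is left, and this does not scale as the lemma requires. The proof of Lemma~\ref{lem:scale} also needs uniformly random combinations of the files. We therefore make no claim about single file retrieval.
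\end{rem}

\section{Converse Bound in Theorem~\ref{thm:converse}}
\label{sec:converse}

Fix a scheme with delivery block length $\ell$ and an integer $m\ge1$. Put
\begin{align}
P=m^{\Ksf},\qquad \eta=\frac{\ell^2\log_2\qsf}{\Nsf},\qquad \varepsilon=\frac1m+\sqrt{P\eta}.
\end{align}
Note that $\eta\ge1/\Nsf$.

\subsection{Observations and Frames}
An {\it observation} is a map that is drawn at random from a finite set, independently of $F$, and applied to $F$. In this section and in Appendix~\ref{app:replace}, entropies are conditioned on the drawn maps and divided by $\Bsf$. Thus $H(Z_k)\le\Msf$, and $H(F|T)=\Nsf-H(T)$ for every observation $T$. We write $T^b$ for $b$ independently drawn copies of $T$, all applied to the same $F$.

A {\it random row} is the observation $\yv F$ with $\yv$ uniform on $\Fq^{\Nsf}$. Its entropy is at most $1$.

For $j\in[0:\Ksf]$, draw $P$ demand matrices $\Db_\alpha$, indexed by $\alpha\in[m]^{\Ksf}$, as follows.
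\begin{itemize}
\item A user $k>j$ draws one demand for each $\alpha$.
\item A user $k\le j$ draws one demand for each value of $(\alpha_i)_{i\ne k}$, and repeats it for all $m$ values of $\alpha_k$.
\end{itemize}
All drawn demands are independent and uniform on $\Fq^{\Nsf}$. The observation $(X_{\Db_\alpha})_{\alpha}$ is called a {\it $j$-frame}. Each $\Db_\alpha$ is uniform, so a frame has entropy at most $P\Rav\le P\Ksf$. Define
\begin{align}
\Phi_j(b,p)=H\big(F\,\big|\,b\text{ $j$-frames and }p\text{ random rows, all drawn independently}\big).
\end{align}

The following two lemmas are proved in Appendices~\ref{app:replace} and~\ref{app:scale}.

\begin{lem}[Replacement]
\label{lem:replace}
Let $\tilde T=(\tilde T_1,\dots,\tilde T_r)$ consist of independently drawn observations, with $H(\tilde T)\le\Lambda$. Let $T$ be an observation such that
\begin{align}
H(T|Q)\le\sum_{a\in[r]}H(\tilde T_a|Q)
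\label{eq:dominate}
\end{align}
for every observation $Q$ drawn independently of $T$ and $\tilde T$. Then, for every integer $b\ge0$ and every independently drawn observation $U$,
\begin{align}
H(F|U,T^b)\ge H(F|U,\tilde T^b)-3\Lambda\sqrt b .
\end{align}
\end{lem}

\begin{lem}[Rescaling]
\label{lem:scale}
Let $j\in[0:\Ksf]$ and $\lambda\in[1,2]$. Let $b,b'\ge1$ and $p,p'\in[0:\Nsf]$ be integers with $b\le\Nsf/P$, $b'=\lambda b$ and $\Nsf-p'=\lambda(\Nsf-p)$. Then
\begin{align}
\Phi_j(b',p')\ge\lambda\,\Phi_j(b,p)-(2\Ksf+6)\varepsilon\Nsf .
\end{align}
\end{lem}

Until the last step of the proof, assume that $P(\Ksf+1)!$ divides $\Nsf$. For $j\in[0:\Ksf]$, define the integers
\begin{align}
k_j=\Ksf-j+1,\qquad v_j=\Nsf/k_j,\qquad u_j=v_j/P,
\end{align}
so that $u_j$ frames contain $v_j$ deliveries. Define
\begin{align}
\varphi_j(i)=\frac{\Phi_j(iu_j,iv_j)}{v_j}\ge0\quad(i\in[k_j]),\qquad
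\sigma_j=\sum_{i=1}^{k_j-1}\varphi_j(i).
\end{align}
In particular, $\sigma_{\Ksf}=0$.

\subsection{Example}
We outline the argument for $\Ksf=6$, dropping the error terms, which are restored in Section~\ref{sub:general}.

The term $\varphi_0(i)$ measures, in units of $\Nsf/7$ files, what is left of the library after $i\Nsf/7$ deliveries and $i\Nsf/7$ random rows. Hence $\varphi_0(i)\ge7-i(1+\Rav)$, and
\[
\sigma_0\ge\varphi_0(1)+\varphi_0(2)\ge11-3\Rav .
\]
User $1$ now listens to six batches of $\Nsf/6$ deliveries each. In units of $\Nsf/6$ files, the two lemmas show that the $i$-th batch uses up at least $\varphi_0(i)-\varphi_1(i)$ of its cache. The cache has size $6\mu$ in these units, so $\sigma_0-\sigma_1\le6\mu$. User $2$ listens to five batches of $\Nsf/5$ deliveries, which gives $\sigma_1-\sigma_2\le5\mu$, and so on. Altogether $\sigma_0\le21\mu$, and therefore
\[
\Rav\ge\tfrac{11}{3}-7\mu .
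\]
This is the MAN segment between $t=1$ and $t=2$, the first one not covered by~\cite[Lemma~4]{YMA2}.

\subsection{General Description}
\label{sub:general}
Fix a user $j\in[\Ksf]$ and write $k,u,v$ for $k_j,u_j,v_j$. An {\it augmented frame} is a $(j-1)$-frame together with the $P$ functions that user $j$ requests in it. Taken alone, these functions are $P$ independently drawn random rows. Put $\Lambda=(\Ksf+1)P$. For $b\le\Nsf/P$, the error in Lemma~\ref{lem:replace} is
\begin{align}
3\Lambda\sqrt b\le3(\Ksf+1)\Nsf\sqrt{P/\Nsf}\le3(\Ksf+1)\Nsf\sqrt{P\eta}.
\label{eq:repl-error}
\end{align}

Draw $k$ independent batches, each made of $u$ independent $(j-1)$-frames. Let $E_i$ be the deliveries in batch $i$, and let $Y_i$ be the $v$ functions that user $j$ requests in it. Put $A_i=(E_1,Y_1,\dots,E_i,Y_i)$, with $A_0$ empty. Thus $A_i$ consists of $iu$ augmented frames.

{\it Step 1: charging the cache.}
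By decodability, $Y_i$ is a function of $(E_i,Z_j)$. Hence
\begin{align*}
H(F|A_{i-1},E_i)-H(F|A_i)&=H(Y_i|A_{i-1},E_i)=I(Y_i;Z_j|A_{i-1},E_i)\\
&\le H(Z_j|A_{i-1})-H(Z_j|A_i).
\end{align*}
Summing over $i$ gives
\begin{align}
\sum_{i=1}^{k}\big[H(F|A_{i-1},E_i)-H(F|A_i)\big]\le\Msf .
\label{eq:step1}
\end{align}

{\it Step 2: a lower bound on $H(F|A_{i-1},E_i)$.}
Let $T$ be an augmented frame. Let $\tilde T_1$ be a $(j-1)$-frame, and let $\tilde T_2$ consist of $P$ independent random rows. Condition~\eqref{eq:dominate} holds by subadditivity of entropy. Lemma~\ref{lem:replace}, with $U=E_i$ and $b=(i-1)u$, and~\eqref{eq:repl-error} give
\[
H(F|A_{i-1},E_i)\ge\Phi_{j-1}\big(iu,(i-1)v\big)-3(\Ksf+1)\varepsilon\Nsf .
\]
Let $\lambda=(k+1)/k$. Since $k_{j-1}=k+1$, we have
\[
iu=\lambda\, iu_{j-1},\qquad v=\lambda v_{j-1},\qquad
\Nsf-(i-1)v=\Nsf\,\frac{k+1-i}{k}=\lambda(\Nsf-iv_{j-1}).
\]
Lemma~\ref{lem:scale} thus gives $\Phi_{j-1}(iu,(i-1)v)\ge v\varphi_{j-1}(i)-(2\Ksf+6)\varepsilon\Nsf$. As $5\Ksf+9\le14\Ksf$,
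\begin{align}
H(F|A_{i-1},E_i)\ge v\,\varphi_{j-1}(i)-14\Ksf\varepsilon\Nsf .
\label{eq:step2}
\end{align}

{\it Step 3: an upper bound on $H(F|A_i)$.}
Cut an augmented frame into $m$ slices $\tilde T_1,\dots,\tilde T_m$ according to the value of $\alpha_j$. Each slice holds $P/m$ deliveries and the $P/m$ functions that user $j$ requests in them. In a $(j-1)$-frame, demands are repeated only along the first $j-1$ coordinates. The slices are therefore drawn independently.

Cut a $j$-frame in the same way into $G_1,\dots,G_m$. User $j$ requests the same $P/m$ functions in every slice; call them $Y$. For each $a$, the pair $(G_a,Y)$ is drawn with the same law as $\tilde T_a$. Also, $Y$ is drawn with the law of $P/m$ independent random rows.

Let $T$ be this $j$-frame together with $(m-1)P/m$ further independent random rows. Splitting these rows into $m-1$ groups of $P/m$, we get for every independently drawn $Q$
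\begin{align*}
H(T|Q)&\le H(Y|Q)+\sum_{a\in[m]}H(G_a|Y,Q)+(m-1)H(Y|Q)\\
&=\sum_{a\in[m]}H(G_a,Y|Q)=\sum_{a\in[m]}H(\tilde T_a|Q).
\end{align*}
So~\eqref{eq:dominate} holds. Lemma~\ref{lem:replace}, with $b=iu$ and $U$ empty, gives
\[
\Phi_j\big(iu,\,iv-iv/m\big)\ge H(F|A_i)-3(\Ksf+1)\Nsf\sqrt{P\eta}.
\]
Adding the missing $iv/m$ random rows lowers the left side by at most $iv/m\le\Nsf/m$. Hence
\begin{align}
H(F|A_i)\le v\,\varphi_j(i)+6\Ksf\varepsilon\Nsf .
\label{eq:step3}
\end{align}

{\it Summation over the users.}
Substitute~\eqref{eq:step2} and~\eqref{eq:step3} into~\eqref{eq:step1}, and divide by $v=\Nsf/k$. Since $k_{j-1}-1=k\le\Ksf$,
\begin{align}
\sigma_{j-1}-\sigma_j-\varphi_j(k)\le k\mu+20\Ksf^3\varepsilon .
\label{eq:one-user}
\end{align}
The term $\varphi_j(k)$ involves $\Nsf$ random rows. For a uniform $\Nsf\times\Nsf$ matrix $\Yb$, Jensen's inequality gives
\[
\Phi_j(ku,\Nsf)\le\Ex[\dim\ker\Yb]\le\log\Ex|\ker\Yb|\le\log2\le1 .
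\]
Thus $\varphi_j(k)\le\Ksf/\Nsf\le\Ksf\varepsilon$. Summing~\eqref{eq:one-user} over $j\in[\Ksf]$ and using $\sigma_{\Ksf}=0$, we obtain
\begin{align}
\sigma_0\le\frac{\Ksf(\Ksf+1)}2\,\mu+21\Ksf^4\varepsilon .
\label{eq:sigma-upper}
\end{align}

On the other hand, $iu_0$ frames and $iv_0$ random rows have entropy at most $iv_0(\Rav+1)$. Hence $\varphi_0(i)\ge\Ksf+1-i(\Rav+1)$. For any $s\in[\Ksf]$, keeping only the first $s$ terms of $\sigma_0$ gives
\begin{align}
\sigma_0\ge s(\Ksf+1)-\frac{s(s+1)}2(\Rav+1).
\label{eq:sigma-lower}
\end{align}
Combining~\eqref{eq:sigma-upper} and~\eqref{eq:sigma-lower}, for every $s\in[\Ksf]$,
\begin{align}
\Rav\ge\frac{2\Ksf-s+1}{s+1}-\frac{\Ksf(\Ksf+1)}{s(s+1)}\cdot\frac{\Msf}{\Nsf}-21\Ksf^4\varepsilon .
\label{eq:divisible}
\end{align}
This derivation did not use $\Msf\le\Nsf$.

{\it Choice of $m$ and general $\Nsf$.}
We now drop the divisibility assumption. Set
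\[
m=\lfloor\eta^{-1/(\Ksf+2)}\rfloor,\qquad C_{\Ksf}=\max\{128\Ksf^4,\ 2\Ksf(\Ksf+1)!\}.
\]
If $m<2(\Ksf+1)!$, then $C_{\Ksf}\,\eta^{1/(\Ksf+2)}\ge\Ksf\ge\Rman(\mu)$, and~\eqref{eq:main} is trivial.

Otherwise, $P/\Nsf\le P\eta\le1/m^2$. Let $\Nsf'$ be the largest multiple of $P(\Ksf+1)!$ that is at most $\Nsf$. Then $\Nsf-\Nsf'\le\Nsf/(2m)$, so $\Nsf/\Nsf'\le1+1/m\le2$. Set the last $\Nsf-\Nsf'$ files to zero, and extend each $\Ksf\times\Nsf'$ demand matrix to a $\Ksf\times\Nsf$ matrix of least load. This yields a scheme for $\Nsf'$ files with the same $\Msf$ and $\ell$, and with average load at most $\Rav$.

For this scheme, $\varepsilon\le(1+\sqrt2)/m\le3/m$ and $\Msf/\Nsf'\le\mu+1/m$. Each line in~\eqref{eq:man} has slope at most $\Ksf^2$ in absolute value, so~\eqref{eq:divisible} gives
\[
\Rav\ge\Rman(\mu)-\frac{63\Ksf^4+\Ksf^2}{m}\ge\Rman(\mu)-128\Ksf^4\,\eta^{1/(\Ksf+2)}.
\]
This proves~\eqref{eq:main}. The last statement of Theorem~\ref{thm:converse} follows from the comment after Definition~\ref{def:block}. \hfill$\square$

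\section{Conclusions}
\label{sec:conclusion}
For a fixed number of users, a fixed field and a growing library, no cache placement improves on the MAN load for scalar linear function retrieval by more than $o(1)$, as long as the delivery block length is $o(\sqrt{\Nsf})$. In particular, a scheme that saves a fixed amount of load needs files of $\Omega(\sqrt{\Nsf})$ symbols.

We have not settled whether deliveries with longer blocks can do better. This includes the unrestricted problem in which $\Bsf\to\infty$ before $\Nsf\to\infty$. It is also open whether Theorem~\ref{thm:converse} holds for single file demands. We have not tried to optimize the error term, which is small only for very large $\Nsf$.

\appendices

\section{Proof of Lemma~\ref{lem:replace}}
\label{app:replace}
The case $b=0$ is trivial, so let $b\ge1$. Put
\[
f(i,n)=H(U,T^i,\tilde T^n),\qquad \Delta(i,n)=f(i,n+1)-f(i,n)\in[0,\Lambda].
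\]
We must show that $f(b,0)\le f(0,b)+3\Lambda\sqrt b$.

Let $Q=(U,T^i,\tilde T^n)$. Let $T$, $\tilde T$ and $\tilde T'$ be further independent draws, where $\tilde T'$ is a copy of $\tilde T$. By~\eqref{eq:dominate},
\begin{align*}
f(i+1,n+1)-f(i,n+1)=H(T|Q,\tilde T')
&\le\sum_{a\in[r]}H\big(\tilde T_a\,\big|\,Q,\tilde T'_{[a-1]}\big)\\
&=\sum_{a\in[r]}H\big(\tilde T'_a\,\big|\,Q,\tilde T'_{[a-1]}\big)=\Delta(i,n).
\end{align*}
The second line holds because $\tilde T_a$ and $\tilde T'_a$ have the same law, and each is drawn independently of $(Q,\tilde T'_{[a-1]})$. Subtracting $\Delta(i,n+1)$ from both sides gives
\begin{align}
f(i+1,n+1)-f(i,n+2)\le\Delta(i,n)-\Delta(i,n+1).
\label{eq:exchange}
\end{align}

For an integer $e\ge1$, sum~\eqref{eq:exchange} over $i\in[0:b-1]$ with $n=b-i-2+e\ge0$. The left side telescopes, so
\[
f(b,e)-f(0,b+e)\le\sum_{i=0}^{b-1}\big[\Delta(i,b-i-2+e)-\Delta(i,b-i-1+e)\big].
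\]
Average over $e\in[e_0]$, where $e_0=\lceil\sqrt b\rceil$. For each $i$, the bracket telescopes in $e$, so the average of the right side is at most $b\Lambda/e_0$. Moreover, $f(b,e)\ge f(b,0)$ and $f(0,b+e)\le f(0,b)+e_0\Lambda$. Therefore
\[
f(b,0)-f(0,b)\le e_0\Lambda+b\Lambda/e_0\le3\Lambda\sqrt b .
\]
This proves the lemma. \hfill$\square$

\section{Proof of Lemma~\ref{lem:scale}}
\label{app:scale}
In this appendix, entropies are not divided by $\Bsf$, and all conditioning is written out.

Once the demands are fixed, frames and random rows split into parts that each depend on one block of $F$. Different blocks of $F$ are independent. Hence $\Bsf\,\Phi_j(b,p)$ is a sum of one term per block.

Fix a block $\Jc$ of $w\le\ell$ positions, put $W=F(\Jc)$, and call its term $\phi(b,p)$. Let $\Theta_1,\Theta_2,\dots$ be the demand arrays of independent $j$-frames. Let $Q_i$ be the part of the $i$-th frame that belongs to $\Jc$. After padding with zeros, $Q_i$ is a fixed function of $(\Theta_i,W)$ with values in $\Fq^L$, where $L=\Ksf Pw$. With $\Yb$ an independent uniform $p\times\Nsf$ matrix,
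\[
\phi(b,p)=H\big(W\,\big|\,\Theta_{[b]},Q_{[b]},\Yb,\Yb W\big).
\]
We will prove that
\begin{align}
\phi(b',p')\ge\lambda\,\phi(b,p)-6w^2-b-(L+1)\,w\sqrt{b\log_2\qsf}.
\label{eq:one-block}
\end{align}
Since $L+1\le2\Ksf P\ell$ and $b\le\Nsf/P$, the error in~\eqref{eq:one-block} is at most
\[
w\Big(6\ell+\frac{\Nsf}{P}+2\Ksf\Nsf\sqrt{P\eta}\Big)\le w\,(2\Ksf+6)\,\varepsilon\Nsf .
\]
Here we used $\ell\le\Nsf\sqrt\eta$ and $P\ge m$. Summing over the blocks and dividing by $\Bsf$ then proves the lemma.

\subsection{An Upper Bound on $\phi(b,p)$}
The space $\Fq^w$ has at most $\qsf^{w^2}$ subspaces, since each is the row space of a $w\times w$ matrix. For a subspace $\Sc$, let $W/\Sc$ be the list of the rows of $W$ modulo $\Sc$. Call a matrix $W'$ {\it consistent} if, under $\Theta_{[b]}$, it produces the same $Q_{[b]}$ as $W$. Let $c_{\Sc}\ge1$ be the number of consistent $W'$ with $W'/\Sc=W/\Sc$.

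Given $(\Theta_{[b]},Q_{[b]},\Yb,\Yb W)$, the matrix $W$ is uniform on the consistent $W'$ with $\Yb(W'-W)=0$. If $W'-W$ has row space $\Sc$, then $W'/\Sc=W/\Sc$, and $\Yb(W'-W)=0$ has probability $\qsf^{-p\dim\Sc}$ over $\Yb$. Jensen's inequality with respect to $\Yb$ gives
\begin{align}
\phi(b,p)\le\Ex\log\sum_{\Sc}c_{\Sc}\,\qsf^{-p\dim\Sc}
\le w^2+\Ex\big[\log c_{\Sc^*}-p\dim\Sc^*\big],
\label{eq:first-moment}
\end{align}
where $\Sc^*$ indexes the largest term, with ties broken by a fixed rule. Thus $\Sc^*$ is a function of $(W,\Theta_{[b]})$, and $H(\Sc^*)\le w^2$. Define
\[
V=(\Sc^*,W/\Sc^*),\qquad d=\Ex[\dim\Sc^*],\qquad h=H\big(Q_{[b]}\,\big|\,\Theta_{[b]},V\big).
\]

Among the $c_{\Sc^*}$ matrices counted above, let $c'\ge1$ be the number that select the same subspace $\Sc^*$ as $W$. Then $H(W|\Theta_{[b]},Q_{[b]},V)=\Ex\log c'$. For fixed $\Theta_{[b]}$ and $\Sc$, the value of $(Q_{[b]},W/\Sc)$ partitions the matrices into cells, and $c_{\Sc}$ is the size of the cell of $W$. On each cell, $\mathbf 1\{\Sc^*=\Sc\}\,c_{\Sc}/c'$ has average $0$ or $1$. Summing over $\Sc$ gives $\Ex[c_{\Sc^*}/c']\le\qsf^{w^2}$. By Jensen's inequality,
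\[
\Ex\log c_{\Sc^*}\le w^2+H(W|\Theta_{[b]},Q_{[b]},V)=w^2+H(W|\Theta_{[b]},V)-h\le w^2+\Nsf d-h .
\]
Together with~\eqref{eq:first-moment}, this gives
\begin{align}
\phi(b,p)\le(\Nsf-p)\,d-h+2w^2 .
\label{eq:phi-upper}
\end{align}

\subsection{A Lower Bound on $\phi(b',p')$}
Keep the same $V$, which is built from the first $b$ frames. Let $\Yb'$ be an independent uniform $p'\times\Nsf$ matrix. We have $H(V)\le w^2+\Nsf(w-d)$. Given $V$ and $\Yb'$, each row of $\Yb'W$ is known modulo $\Sc^*$, so $H(\Yb'W|\Yb',V)\le p'd$. Put
\[
\gamma=H\big(Q_{b+1}\,\big|\,\Theta_{[b+1]},Q_{[b]},V\big).
\]
The arrays $\Theta_{b+1},\Theta_{b+2},\dots$ have the same law and are independent of $(W,\Theta_{[b]})$. Hence $H(Q_{[b']}|\Theta_{[b']},V)\le h+(b'-b)\gamma$. Conditioning additionally on $V$, we get
\begin{align}
\phi(b',p')&\ge\Nsf w-H(V)-H(\Yb'W|\Yb',V)-H(Q_{[b']}|\Theta_{[b']},V)\nonumber\\
&\ge(\Nsf-p')\,d-h-(\lambda-1)\,b\gamma-w^2 .
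\label{eq:phi-lower}
\end{align}

\subsection{Comparing a New Frame with the Old Ones}
It remains to show that $b\gamma$ is not much larger than $h$. This needs an argument because $V$ depends on the first $b$ frames. For $i\in[b]$, put
\[
\Gamma_i=(\Theta_{[i-1]},Q_{[i-1]},V),\qquad
\gamma_i=H(Q_i|\Theta_i,\Gamma_i),\qquad
\kappa_i=I(\Theta_i;\Sc^*|W,\Theta_{[i-1]}).
\]
By the chain rule, $\sum_i\kappa_i\le H(\Sc^*)\le w^2$. Since $\Theta_i$ is independent of $(W,\Theta_{[i-1]})$, we also have $\kappa_i=I(\Theta_i;W,\Theta_{[i-1]},\Sc^*)$.

The variable $\Gamma_i$ is a function of $(W,\Theta_{[i-1]},\Sc^*)$, so $H(\Theta_i|\Gamma_i)\ge H(\Theta_i)-\kappa_i$. Moreover,
\[
\sum_{i\in[b]}\big[H(\Theta_i|\Gamma_i)+\gamma_i\big]=H(\Theta_{[b]},Q_{[b]}|V)\le\sum_{i\in[b]}H(\Theta_i)+h .
\]
It follows that
\begin{align}
\sum_{i\in[b]}\gamma_i\le h+w^2 .
\label{eq:sum-gamma}
\end{align}

Next, $\kappa_i$ is the relative entropy of the law of $(\Theta_i,W,\Theta_{[i-1]},\Sc^*)$ with respect to the law of $(\Theta_{b+1},W,\Theta_{[i-1]},\Sc^*)$. One and the same map sends these two tuples to $(Q_i,\Theta_i,\Gamma_i)$ and $(Q_{b+1},\Theta_{b+1},\Gamma_i)$. By Pinsker's inequality, the laws of the two triples are at total variation distance $\tau_i\le\sqrt{\kappa_i\log_2\qsf}$.

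Define a conditional distribution on $\Fq^L$ by
\[
\pi(x|\theta,g)=\tfrac12\Pr[Q_i=x\mid\Theta_i=\theta,\Gamma_i=g]+\tfrac12\qsf^{-L},
\]
taking $\pi$ uniform when the conditioning event has probability zero. Then $0\le-\log\pi\le L+1$. Entropy is at most cross-entropy, so
\begin{align*}
\gamma\le H(Q_{b+1}|\Theta_{b+1},\Gamma_i)
&\le\Ex\big[-\log\pi(Q_{b+1}|\Theta_{b+1},\Gamma_i)\big]\\
&\le\Ex\big[-\log\pi(Q_i|\Theta_i,\Gamma_i)\big]+(L+1)\tau_i
\le\gamma_i+1+(L+1)\tau_i .
\end{align*}
By the Cauchy--Schwarz inequality, $\sum_i\tau_i\le w\sqrt{b\log_2\qsf}$. Summing over $i$ and using~\eqref{eq:sum-gamma},
\begin{align}
b\gamma\le h+w^2+b+(L+1)\,w\sqrt{b\log_2\qsf}.
\label{eq:new-frame}
\end{align}

Finally, insert~\eqref{eq:new-frame} into~\eqref{eq:phi-lower}. Since $\Nsf-p'=\lambda(\Nsf-p)$ and $0\le\lambda-1\le1$,
\[
\phi(b',p')\ge\lambda\big[(\Nsf-p)\,d-h\big]-2w^2-b-(L+1)\,w\sqrt{b\log_2\qsf}.
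\]
By~\eqref{eq:phi-upper}, the first term on the right is at least $\lambda\,\phi(b,p)-4w^2$. This proves~\eqref{eq:one-block}, and hence the lemma. \hfill$\square$

\end{document}
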